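# The Exact Value of a Mini-Batch Gradient on High Dimensional Least Squares with an Interval Spectrum

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how fast any algorithm, however nonlinear or adaptive, can reduce a least squares loss using $T$ mini-batch gradients. The data are delocalized and randomly rotated, and each batch is a fresh random fraction $\zeta$ of the samples. The dimension tends to infinity before $T$, and the limiting spectrum fills an interval and satisfies regularity conditions.

Suppose the interval reaches $0$, the system is consistent, and the spectral densities of the data and the target behave there like $\lambda^{\alpha-1}$ and $\lambda^{\beta-1}$. Then the optimal loss has order $T^{-\min(2\beta,\,2\alpha+5)}$. For $\beta<\alpha+5/2$ it is asymptotically equal, constant included, to the best loss reachable with $vT$ full gradients. The number $v$ solves an extremal problem for analytic functions, and $v=\zeta$ for square Gaussian matrices.

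If the interval stays away from $0$, we find the number of gradients needed for excess loss $\varepsilon$ up to a factor $1+o(1)$, at every batch fraction and every level of label noise.

## 1. Main

A large finite sum is usually minimized by looking at a random part of it in each step. The resulting gradient is cheaper than the full one, and it carries less information. This article asks how much less, for the least squares problem

$$\min_{\boldsymbol x\in\mathbb R^d}\Big\{f(\boldsymbol x)=\tfrac12\|\boldsymbol A\boldsymbol x-\boldsymbol b\|^2=\sum_{i=1}^n f_i(\boldsymbol x)\Big\},\qquad f_i(\boldsymbol x)=\tfrac12(\boldsymbol a_i\boldsymbol x-b_i)^2. \tag{1}$$

With full gradients, the best algorithm solves an extremal problem for polynomials [14, 17]. With batches that hold a fixed fraction of the data, the loss of heavy-ball momentum follows a deterministic Volterra equation in high dimensions [12]. Our starting point, [1], extends that equation to every method whose iterates are preset linear combinations of past gradients. Its authors propose using the equation to tune algorithms and to identify convergence regimes. This leaves a nonconvex problem in $T(T+1)/2$ coefficients, and it does not cover algorithms that choose their coefficients as they run.

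Earlier results on stochastic acceleration mostly concern particular families of methods. For linear convergence, there are upper bounds [7, 11] and lower bounds for heavy-ball momentum and accelerated SGD [12, 13], all up to constant factors. For power-law convergence, accelerated methods appear in [5, 16, 20, 22]. The closest work is Yarotsky's corner gradient descent [21]. In a one-pass model different from ours, it represents stationary methods by conformal maps and finds the best exponent among maps with a corner.

We optimize over all algorithms, separately for each spectrum and batch fraction. To our knowledge, both the sharp constants below and the exponent $2\alpha+5$ are new.

**Notation.** Vectors and matrices are in boldface. We write $\mathbb D$ for the unit disc, $\hat{\mathbb C}$ for the Riemann sphere, and $\|\sum_k a_ky^k\|_{H^2}^2=\sum_k|a_k|^2$. The positive constants $c,C$ may change between lines and do not depend on $n$, $d$ or $T$. We write $a\sim b$ if $a/b\to1$, and $a\asymp b$ if $c\le a/b\le C$.

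### 1.1. Formal Setup and Assumptions

Consider a sequence of problems (1) with $n\to\infty$. Put $\boldsymbol G=\boldsymbol A\boldsymbol A^T$, and let $\boldsymbol\Pi$ be the projection onto the range of $\boldsymbol A$. The *excess loss* of $\boldsymbol x$ is $\|\boldsymbol\Pi(\boldsymbol A\boldsymbol x-\boldsymbol b)\|^2=2(f(\boldsymbol x)-\min f)$.

**Assumption 1 (Delocalized data)** *The norm $\|\boldsymbol A\|$ is bounded. There are a finite measure $\mu$, a probability measure $\nu$ and a number $\sigma\ge0$ such that $\|(\mathbf I-\boldsymbol\Pi)\boldsymbol b\|^2\to\sigma^2$ and, for every integer $j\ge0$,*

$$\max_i\Big|(\boldsymbol G^{j+1})_{ii}-\int\lambda^{j+1}d\mu\Big|\to0,\qquad \|\boldsymbol G^j\boldsymbol b\|_\infty\to0,\qquad \boldsymbol b^T\boldsymbol\Pi\boldsymbol G^j\boldsymbol b\to\int\lambda^jd\nu .$$

**Assumption 2 (Interval spectrum)** *The measures $\mu,\nu$ are carried by $K=[\ell,L]$, where $\ell<L$, and $\nu([x-t,x+t])\ge ct^C$ for $x\in K$ and $0<t\le1$. Moreover, one of the following holds.*

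- **(H)** *$\ell=0$ and $\sigma=0$. Near $0$ both measures have densities, with $\mu'(\lambda)\asymp\lambda^{\alpha-1}$ and $\nu'(\lambda)\sim c_\nu\lambda^{\beta-1}$ for some $\alpha,\beta,c_\nu>0$.*
- **(G)** *$\ell>0$, $\ c\mu\le\nu\le C\mu$, and $\mu([x-t,x+t])\ge ct^2$ for $x\in K$ and $0<t\le1$.*

Fix the *batch fraction* $\zeta\in(0,1)$, and put
$$s=\frac{\zeta}{1-\zeta},\qquad m=\mu(K).$$

**Definition 1 (Mini-batch algorithm)** Replace $\boldsymbol A$ by $\boldsymbol A\boldsymbol V$ in (1), where $\boldsymbol V$ is a Haar orthogonal matrix unknown to the algorithm. For $k=0,\dots,T-1$, the algorithm chooses $\boldsymbol x_k$ and receives
$$\boldsymbol g_k=\zeta^{-1}\sum_{i\in B_k}\nabla f_i(\boldsymbol x_k),$$
where the $B_k$ are independent uniform subsets of size $\lfloor\zeta n\rfloor$. It then outputs $\boldsymbol x_T$. Each $\boldsymbol x_k$ may be any measurable function of $\boldsymbol A$, $\boldsymbol b$, the earlier gradients and batches, and private randomness.

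The *optimal loss* $\mathcal E_T$ is the infimum of all $e$ for which some sequence of algorithms has excess loss at most $e$ with probability tending to one.

The rotation prevents an algorithm from knowing the answer in advance. It has no effect on the methods of [1] started at $\boldsymbol 0$, and it does not change the law of an isotropic Gaussian matrix.

### 1.2. Main Theorems and Applications

A *design* is a holomorphic map $F:\mathbb D\to\hat{\mathbb C}\setminus K$ with $F(0)=\infty$ and $F(\bar y)=\overline{F(y)}$. Designs encode stationary methods, as in [15, 21]. The *noise* of a design is

$$J(F)=\int\Big\|\frac{\lambda}{F-\lambda}\Big\|_{H^2}^2\,d\mu(\lambda). \tag{2}$$

The same functional governs stability in [21]. In case (H), define

$$v(F)=\lim_{y\uparrow1}\frac{1-y}{2}\sqrt{1-\frac{L}{F(y)}},\qquad v=\sup\{v(F):J(F)\le s\}. \tag{3}$$

Section 2.1 shows that the limit exists and that $0<v\le1$.

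**Theorem 2 (Power-law convergence)** *Suppose Assumptions 1 and 2(H) hold. As $T\to\infty$,*

$$\mathcal E_T\sim c_\nu\,\Gamma(\beta)\Gamma(\beta+1)\Big(\frac{L}{v^2T^2}\Big)^{\beta}\qquad\text{if }\ \beta<\alpha+\tfrac52, \tag{4}$$

$$\mathcal E_T\asymp T^{-(2\alpha+5)}\qquad\text{if }\ \beta\ge\alpha+\tfrac52. \tag{5}$$

In case (G), give $\hat{\mathbb C}\setminus K$ the area density $\pi^{-1}\int\lambda^2|z-\lambda|^{-4}d\mu(\lambda)$ and inject fluid at $z=0$. The fluid fills a growing family of *Hele-Shaw domains*, defined in Section 2.1. We show that one of them has a conformal parametrization $F$ with
$$F(0)=\infty,\qquad F(r)=0\ \text{ for some } r\in(0,1),\qquad J(F)=s.$$
Put $R=\log r^{-2}$.

**Theorem 3 (Linear convergence and label noise)** *Suppose Assumptions 1 and 2(G) hold.*

*(i) If $\sigma=0$, then $T^{-C}e^{-RT}\le\mathcal E_T\le Ce^{-RT}$ for $T\ge2$. The upper bound is achieved by the stationary method*

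$$\boldsymbol x_k=-\sum_{j=1}^kc_j\boldsymbol g_{k-j},\qquad \sum_{j\ge1}c_jy^j=-\frac1{F(ry)}. \tag{6}$$

*(ii) As $\varepsilon\to0$, uniformly in $\sigma\ge0$,*

$$\min\{T:\mathcal E_T\le\varepsilon\}\sim\frac{\log(1/\varepsilon)}{R}+\frac{m\sigma^2}{s\,\varepsilon}. \tag{7}$$

**Interpretation of the Main Theorems.** The best full-batch gradient-based method has loss $\min\{\int p^2d\nu: p(0)=1,\ \deg p\le T\}$. This is asymptotic to the right side of (4) with $v=1$ [3]. So in the regime (4), one mini-batch gradient is worth exactly $v$ full gradients. The number $v$ depends on $\mu$, $K$ and $\zeta$, but not otherwise on the target. In the regime (5), sampling noise imposes a barrier that no algorithm can pass, however smooth the target is.

In all cases, preset coefficients achieve the stated bounds. Line searches, conjugate gradient rules and nonlinear uses of the history cannot improve on them.

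The results have limits. The dimension tends to infinity first, we omit the ridge term of [1], and the spectrum may not have gaps inside $K$. Definition 1 excludes methods that choose or reuse batches, or that see individual sample gradients. The optimal methods use knowledge of the limiting spectral measures. We do not determine the constant in (5).

#### 1.2.1. GAUSSIAN DATA

Let $\boldsymbol A$ have independent $N(0,1/\max(n,d))$ entries, with $n/d$ converging to a positive finite limit, and put $q=\lim\min(n,d)/\max(n,d)$. Let $\boldsymbol b=\boldsymbol A\boldsymbol x^\star+\boldsymbol\eta$ with independent isotropic Gaussian signal and noise, scaled so that $\|\boldsymbol\Pi\boldsymbol b\|\to1$ and each part has a limiting norm.

Standard random matrix theory gives both assumptions almost surely. Here $\mu$ is $m=\lim\min(1,d/n)$ times the Marchenko–Pastur law on $[(1-\sqrt q)^2,(1+\sqrt q)^2]$, and $d\nu/d\mu$ is affine.

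**Corollary 4** *(i) If $n=d$, then $v=\zeta$. In particular, $\mathcal E_T\sim3(\zeta T)^{-3}$ when $\boldsymbol\eta=\boldsymbol0$, and $\mathcal E_T\sim(\zeta T)^{-1}$ when $\boldsymbol x^\star=\boldsymbol0$.*

*(ii) If $q<1$, put $\gamma=s/(m+s)$, which equals $\zeta$ when $n<d$. Then $e^{-R}=1-\gamma(1-q)$, and method (6) is*

$$\boldsymbol x_{k+1}=\boldsymbol x_k+e^{-R}(\boldsymbol x_k-\boldsymbol x_{k-1})-\gamma\big(\boldsymbol g_k-(1-\gamma)\boldsymbol g_{k-1}\big),\qquad \boldsymbol x_0=\boldsymbol x_{-1}=\boldsymbol g_{-1}=\boldsymbol 0 .$$

## 2. Appendix

### 2.1. Deferred Definitions

**Preset methods.** A strictly lower triangular matrix $\boldsymbol C=(c_{kj})_{0\le k,j\le T}$ defines the method $\boldsymbol x_k=-\sum_{j<k}c_{kj}\boldsymbol g_j$. Define polynomials by
$$(p_k(\lambda))_k=(\mathbf I+\lambda\boldsymbol C)^{-1}\mathbf 1,\qquad (N_{kj}(\lambda))_{k,j}=(\mathbf I+\lambda\boldsymbol C)^{-1}-\mathbf I .$$
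They have degree at most $k$, with $p_k(0)=1$ and $N_{kj}(0)=0$. In this notation, the Volterra equation of [1] reads

$$\varepsilon_k=\int p_k^2\,d\nu+\frac1s\sum_{j<k}(\varepsilon_j+\sigma^2)\int N_{kj}^2\,d\mu. \tag{8}$$

The *residual measure* of $\boldsymbol x_k$ is $p_k^2\nu+s^{-1}\sum_{j<k}(\varepsilon_j+\sigma^2)N_{kj}^2\mu$. It has mass $\varepsilon_k$. A second preset method started from $\boldsymbol x_k$ multiplies these polynomials by its own $p$. It therefore obeys (8) with the residual measure in place of $\nu$. Averaging $B$ gradients at each query point replaces $s$ by $Bs$.

For method (6), with any design and any $0<r\le1$, we have $N_{kj}=N_{k-j}$, where

$$\sum_{k\ge1}N_ky^k=\frac{\lambda}{F(ry)-\lambda},\qquad \sum_{k\ge0}p_ky^k=\frac1{1-y}\cdot\frac{F(ry)}{F(ry)-\lambda}. \tag{9}$$

**Designs when $\ell=0$.** The map $z\mapsto\sqrt{1-L/z}$ takes $\hat{\mathbb C}\setminus K$ conformally onto the right half-plane. By the Herglotz theorem, designs correspond to symmetric probability measures $\varpi$ on the circle:

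$$\Phi(y):=\sqrt{1-\frac L{F(y)}}=\int\frac{e^{i\theta}+y}{e^{i\theta}-y}\,d\varpi,\qquad \frac{\lambda}{F-\lambda}=\frac{1-\Phi^2}{\Phi^2+\omega^2},\quad \omega=\sqrt{\frac L\lambda-1}. \tag{10}$$

Thus $v(F)=\varpi(\{1\})$. Weak convergence of $\varpi$ implies convergence of all Taylor coefficients, so $J$ is weakly lower semicontinuous by Fatou's lemma.

If $\operatorname{Re}\Phi\ge a$ with $0<a<1$, Littlewood's subordination theorem gives

$$\Big\|\frac{\lambda}{F-\lambda}\Big\|_{H^2}^2\le\frac{1-a}{\pi}\int_{\mathbb R}\frac{((1+a)^2+u^2)\,du}{(a^2+(u-\omega)^2)(a^2+(u+\omega)^2)}\le\frac{8(1-a)}{a^3}. \tag{11}$$

Taking $\Phi=a+(1-a)\frac{1+y}{1-y}$ with $a$ near $1$ shows that $v>0$.

**Hele-Shaw domains.** Let $X$ be conformally a disc, with metric $\rho|dz|^2$ and area measure $d\mathfrak m=\rho\,dA/\pi$. Fix $z_0\in X$. For $\tau>0$, let $W_\tau$ be the smallest nonnegative function with $\Delta W_\tau/4\pi\le\mathfrak m-\tau\delta_{z_0}$. Equality holds on the *Hele-Shaw domain* $\Omega_\tau=\{W_\tau>0\}$.

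We use two published results.

**Lemma 5 (Hedenmalm–Shimorin [9]; see [8, Theorems 4.2, 4.3 and 6.1])** *Suppose the metric is real-analytic and complete, and $\log\rho$ is subharmonic. Then the $\Omega_\tau$ are relatively compact Jordan domains with analytic boundaries, and they exhaust $X$. They are the images of the discs $\{|y|<\sqrt\tau\}$ under one continuous map sending $0$ to $z_0$. Every bounded harmonic function $H$ on $\Omega_\tau$ satisfies $\int_{\Omega_\tau}H\,d\mathfrak m=\tau H(z_0)$.*

**Lemma 6 (de Branges [4]; see [10])** *Let $\beta,\kappa>0$. Every entire function $\psi$ of exponential type at most $\kappa$ with $\psi(0)=1$ satisfies*
$$\int_{\mathbb R}|\psi(t)|^2|t|^{2\beta-1}dt\ge\Gamma(\beta)\Gamma(\beta+1)(2/\kappa)^{2\beta}.$$
*For $\kappa=1$, equality holds for $\psi_*(t)=\mathrm{const}\cdot\int_0^1(1-x^2)^{\beta-1/2}\cos(tx)\,dx$.*

Lemma 6 is the reproducing kernel inequality at $0$ in the homogeneous de Branges space of order $\beta-1$.

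### 2.2. Three Propositions

The theorems rest on the following statements, which are proved in Section 2.6. Assumptions 1 and 2 are in force.

**Proposition 2.1 (Reduction to preset methods)** *For each $T$, we have $\mathcal E_T=\inf_{\boldsymbol C}\varepsilon_T$. If $e<\mathcal E_T$, every sequence of algorithms has excess loss above $e$ with probability tending to one.*

For a finite measure $\tilde\mu$ on $K$, a polynomial $p$ and a level $a>\max_K|p|$, define

$$E(p,a;\tilde\mu)=\frac1{2\pi}\int_0^{2\pi}\sum_{z:\,p(z)=ae^{i\theta}}\int\frac{d\tilde\mu(\lambda)}{|z-\lambda|^2}\,d\theta ,$$

with roots counted by multiplicity. This is finite, because the level set $\{|p|=a\}$ is compact and misses $K$.

**Proposition 2.2 (Noise repels level sets from the spectrum)** *For every preset method and $T\ge2$, there is $a>\max_K|p_T|$ with*
$$a^2\le T^C\varepsilon_T,\qquad E(p_T,a;\lambda^2\mu)\le s(T+3).$$
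*The constant $C$ depends only on $\nu$.*

**Proposition 2.3 (Hele-Shaw domains are extremal)** *Let $\tilde\mu$ be a finite measure on $K$ with $\tilde\mu([x-t,x+t])\ge ct^2$ for $x\in K$ and $0<t\le1$. Let $z_0<\ell$ and $\tilde s>0$. Give $X=\hat{\mathbb C}\setminus K$ the metric $\rho(z)=\int|z-\lambda|^{-4}d\tilde\mu$.*

*Then some design $F$ maps $\mathbb D$ conformally onto a Hele-Shaw domain with source $z_0$, and satisfies $\int\|(F-\lambda)^{-1}\|_{H^2}^2d\tilde\mu=\tilde s$ and $F(r)=z_0$ for some $r\in(0,1)$. Moreover,*
$$\deg p\le M\ \text{ and }\ E(p,a;\tilde\mu)\le\tilde sM\quad\Longrightarrow\quad|p(z_0)|\le a\,r^{-M}.$$

By Proposition 2.1, it suffices from now on to study (8).

### 2.3. Proof of Theorem 2

Put $\kappa=2v/\sqrt L$.

#### 2.3.1. THE NOISE BARRIER

The polynomial $-N_{Tj}(\lambda)/\lambda$ has degree less than $T$ and equals $c_{Tj}$ at $0$. Near $0$ we have $\lambda^2d\mu\ge c\lambda^{\alpha+1}d\lambda$. The endpoint Christoffel function of this Jacobi weight has order $T^{-2\alpha-4}$ [19], so (8) gives
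$$\varepsilon_T\ge cT^{-2\alpha-4}\sum_jc_{Tj}^2\varepsilon_j .$$

On the other hand, $1-p_T=\lambda\sum_jc_{Tj}p_j$. If $\varepsilon_T\le1/4$, taking norms in $L^2(\nu)$ yields
$$\tfrac12\le L\sum_j|c_{Tj}|\sqrt{\varepsilon_j}\le L\Big(T\sum_jc_{Tj}^2\varepsilon_j\Big)^{1/2}.$$
Hence $\mathcal E_T\ge cT^{-2\alpha-5}$ for every $\beta$.

#### 2.3.2. THE SHARP LOWER BOUND

Take preset methods, one for each $T$ in some sequence tending to infinity, such that $T^{2\beta}\varepsilon_T$ has a finite limit. We bound that limit from below.

*Step 1: growth on the negative axis.* For $\delta>0$, let $r_\delta$ be the infimum of those $r\in(0,1)$ for which some design has $F(r)=-\delta$ and $J(F)\le s+\delta$.

Take $a$ from Proposition 2.2. Obtain $\tilde\mu$ by adding to $\lambda^2\mu$ a positive multiple of Lebesgue measure on $K$, so small that $E(p_T,a;\tilde\mu)\le(s+\delta)(T+3)$. Proposition 2.3, with $z_0=-\delta$ and $\tilde s=s+\delta$, gives

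$$|p_T(-\delta)|\le T^Cr_\delta^{-(T+3)},\qquad \max_K|p_T|\le T^C, \tag{12}$$

with $C$ independent of $\delta$. We claim that

$$\limsup_{\delta\to0}\ \delta^{-1/2}\log(1/r_\delta)\le\kappa. \tag{13}$$

To see this, choose $\delta_i\to0$ and admissible pairs $(F_i,r_i)$ that realize the upper limit. We may assume $\varpi_i\to\varpi$ weakly. The limiting design has noise at most $s$, so $\varpi(\{1\})\le v$.

Since $\sqrt{1+L/\delta_i}=\Phi_i(r_i)\le(1+r_i)/(1-r_i)$, we have $r_i\to1$. By (10),
$$\frac{1-r_i}{1+r_i}\sqrt{1+L/\delta_i}=\int\frac{(1-r_i)^2}{|e^{i\theta}-r_i|^2}\,d\varpi_i .$$
The integrand is at most $1$, and it tends to $0$ uniformly outside any neighbourhood of $\theta=0$. So the upper limit of the integral is at most $v$. This proves (13).

*Step 2: growth near the origin.* Put $P(\xi)=p_T(-\xi^2)$ and fix $\eta>0$. By (12) and (13), there is a small $\xi_0>0$ such that the subharmonic function
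$$\log|P(\xi)|-C\log T-T(\kappa+\eta)\operatorname{Re}\xi$$
is nonpositive on the segments $[0,\xi_0]$ and $[0,i\xi_0]$. By the Bernstein–Walsh inequality, it is at most $CT$ on the quarter circle joining their ends.

For $|\xi|\le\xi_0/2$, the harmonic measure of this arc in the quarter disc is at most $C\xi_0^{-2}\operatorname{Re}\xi\operatorname{Im}\xi$. The maximum principle and conjugation symmetry now give $\xi_1\in(0,\xi_0)$, independent of $T$, such that

$$\log|P(\xi)|\le C\log T+T(\kappa+2\eta)\operatorname{Re}\xi\qquad(\operatorname{Re}\xi\ge0,\ |\xi|\le\xi_1). \tag{14}$$

*Step 3: removing the term $C\log T$.* Let $\psi_T(t)=p_T(t^2/T^2)$. Since $\int p_T^2d\nu\le CT^{-2\beta}$, condition (H) gives
$$\int_{|t|\le\xi_1T}\psi_T^2\,|t|^{2\beta-1}dt\le C.$$

Consider $u(\xi)=\log|P(\xi/T)|-(\kappa+2\eta)\operatorname{Re}\xi$ on the right half-disc of radius $\xi_1T$. By (14), it is at most $C\log T$ on the semicircle. Seen from a bounded set, the semicircle has harmonic measure $O(1/T)$. On the diameter,
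$$2u(it)\le\log\big(1+\psi_T^2|t|^{2\beta-1}\big)+|2\beta-1|\,\big|\log|t|\big| .$$

Harmonic measure on the diameter is dominated by the Poisson kernel of the half-plane, which is at most $1/(\pi\operatorname{Re}\xi)$. Apply Jensen's inequality to the first term. For the second, use $|\log|t||\le\log(1+t^2)-\log|t|$, whose Poisson integral is $2\log|1+\xi|-\log|\xi|$. We obtain, uniformly on bounded sets,
$$u(\xi)\le C\log(2+|\xi|)+C\log^+(1/\operatorname{Re}\xi)+o(1).$$

Now $P$ is even, and $\log^+(1/|\operatorname{Re}\xi|)$ has bounded integral over unit discs. The sub-mean value inequality on unit discs therefore gives
$$\log|P(\xi/T)|\le(\kappa+2\eta)|\xi|+C\log(2+|\xi|)+o(1),$$
locally uniformly in $\mathbb C$.

By Montel's theorem, a subsequence of $\psi_T$ converges to an even entire function $\psi$ of type at most $\kappa+2\eta$, with $\psi(0)=1$. Fatou's lemma and Lemma 6 give
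$$\lim T^{2\beta}\varepsilon_T\ge c_\nu\int_{\mathbb R}\psi^2|t|^{2\beta-1}dt\ge c_\nu\Gamma(\beta)\Gamma(\beta+1)\Big(\frac2{\kappa+2\eta}\Big)^{2\beta}.$$
Letting $\eta\to0$ proves the lower bound in (4).

#### 2.3.3. THE UPPER BOUND

We average an almost undamped stationary method, an idea that goes back to [6, 20]. We also restart it, and we accumulate gradients in the early stages.

*Step 1: a smooth design.* Fix $0<v'<v$ and put $\kappa'=2v'/\sqrt L$. We construct a design with $J<s$ and

$$\Phi(y)=v'\frac{1+y}{1-y}+\Phi_0(y), \tag{15}$$

where $\Phi_0$ is holomorphic near $\overline{\mathbb D}$ and has positive real part there.

Start from a design $F$ with $J(F)\le s$ and $v(F)>v'$, and define $t$ by $(1-t)v(F)=v'$. Compose $F$ with $\phi(y)=(1-t)y/(1-ty)$, which satisfies
$$\frac{1+\phi}{1-\phi}=(1-t)\frac{1+y}{1-y}+t .$$
The new design has the form (15) with $\operatorname{Re}\Phi_0\ge tv(F)>0$. Its noise is strictly smaller by the Littlewood–Paley formula, because the disc $\phi(\mathbb D)$ has a strictly smaller Green function than $\mathbb D$.

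Now replace $\Phi_0(y)$ by $\Phi_0(\varrho y)$ and let $\varrho\uparrow1$. For each $\lambda>0$, the function $(1-\Phi^2)/(\Phi^2+\omega^2)$ stays bounded and converges almost everywhere on the circle, so its $H^2$ norm converges. By (11) and dominated convergence, $J$ converges too. Any $\varrho$ close enough to $1$ gives the required design.

*Step 2: its polynomials.* Run (6) with this design and $r=1$. We claim that, uniformly in $k$ and $\lambda\in(0,L]$,

$$|p_k|\le C,\qquad\Big|\sum_{j<k}p_j\Big|\le\frac C{\sqrt\lambda},\qquad|N_k|\le C\lambda k. \tag{16}$$

The function $\Theta=(1-y)\Phi$ is holomorphic near some disc $|y|\le y_0$ with $y_0>1$, and $\Theta(1)=2v'$. By (9),
$$\sum_kp_ky^k=\frac{L(1-y)}{(L-\lambda)(1-y)^2+\lambda\Theta(y)^2}.$$
The denominator has no zero in $\overline{\mathbb D}$, since $\operatorname{Re}\Phi>0$ and $\Theta(1)\neq0$. For $\lambda$ bounded away from $0$, compactness then gives $|p_k|\le Ce^{-ck}$.

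For small $\lambda$, Rouché's theorem gives exactly two zeros in $|y|\le y_0$. They are $y_\pm=1\pm i\kappa'\sqrt\lambda+O(\lambda)$, and the generating function has residue $-\frac12+O(\sqrt\lambda)$ at each. On $|y|=y_0$, the generating function is $1/(1-y)+O(\lambda)$, and $y^{-k-1}/(1-y)$ integrates to zero over that circle. Hence

$$p_k=\operatorname{Re}\big(a_\lambda y_+^{-k}\big)+O(\lambda y_0^{-k}),\qquad a_\lambda=1+O(\sqrt\lambda),\quad|y_+|>1. \tag{17}$$

The first two bounds in (16) follow. For the third, write
$$\sum_k N_ky^k=-\frac\lambda L(1-y)(\Phi^2-1)\sum_k p_ky^k,$$
and note that $(1-y)(\Phi^2-1)$ has bounded Taylor coefficients.

*Step 3: one stage.* Fix a smooth probability density $\chi$ on $[0,1]$ such that $\psi(t)=\int_0^1\chi(x)\cos(tx)\,dx$ satisfies $\int_{\mathbb R}\psi^2|t|^{2\beta-1}dt<\infty$.

This integral can be brought arbitrarily close to the bound of Lemma 6 with $\kappa=1$. To do so, take $\psi(t)=\psi_*((1-h)t)\,\psi_0(ht)$ with $h$ small, where $\psi_0$ is the Fourier transform of a smooth even probability density supported in $(-1,1)$.

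A *stage* with parameters $(M,B)$ runs the method of Step 2 for $M$ steps from the current point, averaging $B$ gradients in each step. It outputs $\sum_{k<M}\chi_k\boldsymbol x_k$, where $\chi_k=\int_{k/M}^{(k+1)/M}\chi$. Extended by zero, this sequence has total variation at most $C/M$.

Put $f_M=\sum_k\chi_kp_k$. Summation by parts and (16) give

$$|f_M(\lambda)|\le\min\Big\{1+C\lambda M^2,\ \frac C{M\sqrt\lambda}\Big\},\qquad\Big|\sum_{k>j}\chi_kN_{k-j}\Big|\le\frac CM\min(1,\lambda M^2). \tag{18}$$

By (17), $f_M(t^2/M^2)\to\psi(\kappa't)$ locally uniformly in $t$.

Let the starting point have residual measure $\nu_{\rm in}$, of mass $e$. The kernel in (8) has total mass $J/(Bs)\le J/s<1$, and $|p_k|\le C$. So every query point of the stage has loss at most $Ce$. By (18), the output has residual measure

$$\nu_{\rm out}\le f_M^2\,\nu_{\rm in}+\frac{Ce}{BM}\min(1,\lambda M^2)^2\,\mu. \tag{19}$$

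*Step 4: the schedule.* Fix a small $\eta>0$, and put $\theta=\min(\alpha,\frac12)$. Let $I$ be the largest integer with $2^I\le\eta T$. For $i=0,\dots,I-1$, run a stage with
$$M_i=2^i,\qquad B_i=\big\lceil\eta T\,2^{-(1+\theta)i}\big\rceil .$$
These stages use at most $C_1\eta T$ gradients, where $C_1$ depends only on $\theta$. Finish with one stage with $M=\lfloor(1-C_1\eta)T\rfloor$ and $B=1$.

Put $Q_{i,j}=\prod_{i\le h<j}f_{M_h}^2$ and fix $n_0>\max(\beta,\alpha+2)$. By (18), the factors with $\lambda4^h<1$ have bounded product, and each later factor is at most $C/(\lambda4^h)$. Consequently,

$$Q_{i,j}(\lambda)\le C\Big(\frac{1+\lambda4^i}{1+\lambda4^j}\Big)^{n_0},\qquad\int Q_{0,j}\,d\nu\le C_2\,4^{-\beta j}. \tag{20}$$

Let $e_j$ be the loss after $j$ stages. Iterate (19), and split the $\mu$-integral that comes from stage $i$ at $\lambda=4^{-i}$. This gives $e_j\le\int Q_{0,j}d\nu+\mathcal N_j$, where
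$$\mathcal N_j=C\sum_{i<j}\frac{e_i}{B_iM_i}\Big(16^i\,4^{-(\alpha+2)j}+4^{-n_0(j-i)}\Big).$$
Note that $(B_iM_i)^{-1}\le2^{\theta i}/(\eta T)\le(\eta T)^{-1/2}$.

Put $\bar e_i=4^{-\beta i}+ZT^{-1}4^{-(\alpha+2)i}$, with $Z$ chosen below. Suppose that $e_i\le2C_2\bar e_i$ for $i<j$, and insert this bound into $\mathcal N_j$. We get three kinds of terms.

- The terms containing $4^{-n_0(j-i)}$ sum to $O((\eta T)^{-1/2})\,\bar e_j$, by the choice of $n_0$.
- The other terms containing $Z$ obey the same bound, because $\sum_i4^{-\alpha i}<\infty$.
- The rest is $C4^{-(\alpha+2)j}\sum_{i<j}4^{(2-\beta)i}/(B_iM_i)$. If $\beta<\alpha+2$, this again obeys the same bound. If $\beta\ge\alpha+2$, the sum over $i$ is at most $(\eta T)^{-1}\sum_i4^{-\alpha i}2^{\theta i}\le C/(\eta T)$.

Thus, uniformly in $j\le I$ and with $C_3$ independent of $Z$,
$$\mathcal N_j\le o(1)\,\bar e_j+C_3(\eta T)^{-1}4^{-(\alpha+2)j}.$$
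Choose $Z=2C_3/(C_2\eta)$. For large $T$ we then have $\mathcal N_j\le C_2\bar e_j$, so $e_j\le2C_2\bar e_j$ and the induction closes. In particular, for fixed $\eta$,
$$\mathcal N_I=o(T^{-2\beta})+O(T^{-2\alpha-5}).$$

Applying (19) to the last stage gives

$$\mathcal E_T\le\int f_M^2\,Q_{0,I}\,d\nu+o(T^{-2\beta})+O(T^{-2\alpha-5}). \tag{21}$$

At $\lambda=t^2/T^2$, (18) and (20) give $Q_{0,I}\le\min\{e^{C\eta^2t^2},\,C(1+\eta^2t^2)^{-n_0}\}$, with $C$ independent of $\eta$. The part of the integral with $\lambda$ bounded away from $0$ is $O(T^{-2n_0})$. On the rest, dominated convergence gives
$$\limsup_{T\to\infty}T^{2\beta}\int f_M^2Q_{0,I}\,d\nu\le c_\nu\int_{\mathbb R}\psi\big((1-C_1\eta)\kappa't\big)^2\min\{C,e^{C\eta^2t^2}\}\,|t|^{2\beta-1}dt .$$

The right side is finite, so (21) proves the upper bound in (5). If $\beta<\alpha+5/2$, the last term of (21) is $o(T^{-2\beta})$. In that case let $\eta\to0$, then optimize over $\psi$, and finally let $v'\uparrow v$. This proves (4). ∎

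### 2.4. Proof of Theorem 3

**Part (i).** Proposition 2.3, with $\tilde\mu=\lambda^2\mu$, $z_0=0$ and $\tilde s=s$, provides $F$ and $r$. Together with Proposition 2.2, it gives $1=p_T(0)^2\le T^C\varepsilon_Tr^{-2(T+3)}$. So every preset method satisfies, for every $\sigma$,

$$\varepsilon_T\ge T^{-C}e^{-RT}\qquad(T\ge2). \tag{22}$$

For method (6), formula (9) and $J(F)=s$ give
$$\frac1s\sum_{k\ge1}r^{-2k}\int N_k^2\,d\mu=1 .$$
The generating function of $r^{-k}p_k$ is $F(y)/[(F(y)-\lambda)(1-y/r)]$. It is bounded on $\mathbb D$, uniformly in $\lambda\in K$, because $F(r)=0$ and $F(\mathbb D)$ stays away from $K$.

When $\sigma=0$, induction in (8) now gives $r^{-2k}\varepsilon_k\le\sum_{j\le k}r^{-2j}\int p_j^2d\nu\le C$. This proves (i).

The unweighted kernel has mass at most $r^2$. By linearity, for general $\sigma$,

$$\varepsilon_k\le Ce^{-Rk}+\frac{r^2\sigma^2}{1-r^2}. \tag{23}$$

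**Lower bound in (ii).** For $\sigma=0$ this is (22), so let $\sigma>0$. Apply Cauchy–Schwarz to the identity $p_T-\sum_jN_{Tj}=1$, integrate against $\mu$, and use $\nu\ge c\mu$. The result is

$$m\le\varepsilon_T\Big(\frac1c+\sum_{j<T}\frac{s}{\varepsilon_j+\sigma^2}\Big). \tag{24}$$

Suppose $\varepsilon_T\le(1+o(1))\varepsilon$. Fix $\eta\in(0,1)$ and put $T_1=\lfloor(1-\eta)R^{-1}\log(1/\varepsilon)\rfloor$. For small $\varepsilon$, (22) gives $\varepsilon_j\ge\varepsilon^{1-\eta/2}$ for all $j\le T_1$. This includes $j<2$, since a method may idle.

Hence $T>T_1$, and the terms with $j<T_1$ in (24) sum to $o(1/\varepsilon)$. Each remaining term is at most $s/\sigma^2$. It follows that $T-T_1\ge(1-o(1))\,m\sigma^2/(s\varepsilon)$, uniformly in $\sigma$.

**Upper bound in (ii).** Run (6) for $\lceil R^{-1}\log(1/\varepsilon)\rceil$ steps. By (23), the loss is then $e\le C(\varepsilon+\sigma^2)$. Continue with $M$ steps of SGD with a small step size $\gamma$, and output the average of the query points, as in [18].

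In this phase, $p_k=(1-\gamma\lambda)^k$ and $\sum_kN_k^2\le\gamma L$. Summing (8) gives
$$\sum_{k<M}\varepsilon_k\le\frac{2e}{\gamma\ell}+C\gamma M\sigma^2.$$
The average has $|p|\le1/(M\gamma\ell)$, and each of its noise polynomials is at most $1/M$ in modulus. Its loss is therefore at most
$$(1+C\gamma)\frac{m\sigma^2}{sM}+\frac{C_\gamma(\varepsilon+\sigma^2)}{M^2}.$$

Given $\eta>0$, choose $\gamma$ with $C\gamma\le\eta/2$, and take $M=\lceil(1+\eta)m\sigma^2/(s\varepsilon)\rceil+M_0$. The loss is at most $\varepsilon$ once $M_0$ exceeds a constant independent of $\varepsilon$ and $\sigma$. ∎

### 2.5. Proof of Corollary 4

Put $Q(z)=\int|z/(z-\lambda)|^2d\mu$. Since $\lambda/(F-\lambda)$ vanishes at $y=0$, every design satisfies

$$J(F)+m=\lim_{\varrho\uparrow1}\frac1{2\pi}\int_0^{2\pi}Q\big(F(\varrho e^{i\theta})\big)\,d\theta. \tag{25}$$

**(i)** Here $L=4$ and $m=1$. In the variable $\omega$ of (10), $d\mu=\frac4\pi\omega^2(1+\omega^2)^{-2}d\omega$. Hence
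$$Q(F)=\frac4\pi\int_0^\infty\frac{\omega^2\,d\omega}{|\Phi^2+\omega^2|^2}=\frac1{\operatorname{Re}\Phi}.$$

The boundary values of $\operatorname{Re}\Phi$ are the density of the absolutely continuous part of $\varpi$, so their mean is at most $1-v(F)$. By Fatou's lemma and Jensen's inequality, $J(F)+1\ge1/(1-v(F))$. Since $s+1=1/(1-\zeta)$, we get $v\le\zeta$. The design $\Phi=1-\zeta+\zeta\frac{1+y}{1-y}$ gives equality.

The two stated asymptotics are (4) with $c_\nu=1/\pi$, $\alpha=\frac12$, and $\beta=\frac32$ or $\beta=\frac12$.

**(ii)** Parametrize $z\in\hat{\mathbb C}\setminus K$ by $u\in\mathbb D$, and $\lambda\in K$ by $\theta\in[0,\pi]$:
$$\frac1z=\frac{(1-\sqrt q\,u)(1-\sqrt q/u)}{(1-q)^2},\qquad\frac1\lambda=\frac{1+q-2\sqrt q\cos\theta}{(1-q)^2}.$$
The points $z=0$ and $z=\infty$ correspond to $u=0$ and $u=\sqrt q$.

For the Marchenko–Pastur law, $\lambda^{-2}d\mu$ is proportional to $\sin^2\theta\,d\theta$. Also, $\sin\theta/(u+u^{-1}-2\cos\theta)=\sum_{k\ge1}u^k\sin k\theta$. Parseval's identity and $Q(\infty)=m$ now give
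$$Q=\frac{m(1-q)}q\cdot\frac{|u|^2}{1-|u|^2}.$$

The area measure is $\Delta Q/4\pi$, which is radial in $u$. So the Hele-Shaw domains are discs $|u|<\varrho$. By (25), the condition $J=s$ gives $r^2=q/\varrho^2=1-\gamma(1-q)$.

The point $F(ry)$ has coordinate $u=\sqrt q\,(1-y)/(1-r^2y)$. Substituting,
$$-\frac1{F(ry)}=\frac{\gamma y\,(1-(1-\gamma)y)}{(1-y)(1-r^2y)},$$
which is the stated recursion. ∎

### 2.6. Proofs of the Propositions

#### 2.6.1. PROOF OF PROPOSITION 2.1

*Reduction to a span.* This step is the standard rotation argument; compare [2, 14]. Let $\boldsymbol P_k$ be the coordinate projection onto $B_k$, and put
$$\boldsymbol\Xi_k=\zeta^{-1}\boldsymbol P_k-\mathbf I,\qquad \boldsymbol w_k=\boldsymbol A\boldsymbol V\boldsymbol x_k-\boldsymbol b .$$
Then $\boldsymbol V\boldsymbol g_k=\boldsymbol A^T(\boldsymbol w_k+\boldsymbol\Xi_k\boldsymbol w_k)$.

Given its restriction to a subspace, a Haar matrix is a uniform isometry between the orthogonal complements. We may therefore reveal $\boldsymbol V$ as the algorithm runs. Let $\boldsymbol z_0,\dots,\boldsymbol z_T\sim N(0,\mathbf I_d/n)$ be independent of each other and of the batches.

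If $\boldsymbol x_k$ has a direction outside the current domain of $\boldsymbol V$, send that direction to the normalized component of $\boldsymbol z_k$ orthogonal to the current image. If $\boldsymbol V\boldsymbol g_k$ has a direction outside the current image, draw its preimage uniformly. By induction,
$$\boldsymbol V\boldsymbol x_k=-\sum_{j<k}c_{kj}\boldsymbol V\boldsymbol g_j+\sum_{j\le k}c'_{kj}\boldsymbol z_j$$
for some random, possibly unbounded, arrays $\boldsymbol C,\boldsymbol C'$. Solving this triangular system gives

$$\boldsymbol w_k=-p_k(\boldsymbol G)\boldsymbol b+\sum_{j\le k}q_{kj}(\boldsymbol G)\boldsymbol A\boldsymbol z_j+\sum_{j<k}N_{kj}(\boldsymbol G)\boldsymbol\Xi_j\boldsymbol w_j, \tag{26}$$

where $(q_{kj}(\lambda))=(\mathbf I+\lambda\boldsymbol C)^{-1}\boldsymbol C'$.

*A Volterra limit that is uniform in the coefficients.* Define finite lists of vectors by
$$\mathcal W_0=\{\boldsymbol G^a\boldsymbol b,\ \boldsymbol G^a\boldsymbol A\boldsymbol z_j:0\le a,j\le T\},$$
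$$\mathcal W_{k+1}=\mathcal W_k\cup\{\boldsymbol G^a\boldsymbol\Xi_k\boldsymbol w:1\le a\le T,\ \boldsymbol w\in\mathcal W_k\}.$$
These lists do not depend on the algorithm. By (26), $\boldsymbol w_k$ is a linear combination of $\mathcal W_k$ whose coefficients are fixed polynomials in the entries of $\boldsymbol C,\boldsymbol C'$. The projection $\boldsymbol\Pi$ fixes every listed vector except $\boldsymbol b$.

We show by induction that, in probability, all listed vectors have sup norm tending to $0$, and the Gram matrix of $\boldsymbol\Pi\mathcal W_k$ tends to a positive definite limit.

For $k=0$, this follows from Assumption 1 and Gaussian concentration. The limit is block diagonal. Its blocks are moment matrices of $\nu$ and $\lambda\mu$, which are positive definite because these measures have infinite support.

For the induction step, condition on $\mathcal W_k$, which is independent of $B_k$. Couple $B_k$ with a set that contains each index independently with probability $\zeta$, so that each index lies in the symmetric difference with probability $O(n^{-1/2})$. This changes each $\boldsymbol\Xi_k\boldsymbol w$ by $o(1)$ in norm. So we may take the diagonal entries of $\boldsymbol\Xi=\boldsymbol\Xi_k$ to be independent, bounded and centered, with variance $1/s$.

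For $\boldsymbol w,\boldsymbol w'\in\mathcal W_k$ and any fixed power $\boldsymbol M$ of $\boldsymbol G$, direct computation gives
$$\mathbb E\langle\boldsymbol M\boldsymbol\Xi\boldsymbol w,\boldsymbol w'\rangle^2+\operatorname{Var}\langle\boldsymbol M\boldsymbol\Xi\boldsymbol w,\boldsymbol\Xi\boldsymbol w'\rangle\le C\|\boldsymbol w\|_\infty^2\|\boldsymbol w'\|^2,$$
$$\mathbb E\langle\boldsymbol M\boldsymbol\Xi\boldsymbol w,\boldsymbol\Xi\boldsymbol w'\rangle=\frac1s\sum_iM_{ii}w_iw_i',\qquad\mathbb E\|\boldsymbol M\boldsymbol\Xi\boldsymbol w\|_4^4\le C\|\boldsymbol w\|_\infty^2\|\boldsymbol w\|^2 .$$
Hence the new vectors have vanishing sup norm and are asymptotically orthogonal to the old ones. Moreover,
$$\langle\boldsymbol G^a\boldsymbol\Xi\boldsymbol w,\boldsymbol G^{a'}\boldsymbol\Xi\boldsymbol w'\rangle-\frac1s\langle\boldsymbol w,\boldsymbol w'\rangle\int\lambda^{a+a'}d\mu\to0 .$$
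The new limiting block is a tensor product of two positive definite matrices. This completes the induction.

Let $e_k(\boldsymbol C,\boldsymbol C')$ be the limiting quadratic form, evaluated at the coefficients of $\boldsymbol\Pi\boldsymbol w_k$. Because the limit is positive definite, the ratio $\|\boldsymbol\Pi\boldsymbol w_T\|^2/e_T(\boldsymbol C,\boldsymbol C')$ tends to $1$ in probability, *simultaneously for all* $\boldsymbol C,\boldsymbol C'$.

By (26) and the limits above, $e_k$ satisfies (8) with the extra nonnegative term $\sum_j\int\lambda q_{kj}^2d\mu$. So $e_T(\boldsymbol C,\boldsymbol C')\ge\varepsilon_T(\boldsymbol C)$, with equality when $\boldsymbol C'=\boldsymbol 0$. Both claims follow. ∎

#### 2.6.2. PROOF OF PROPOSITION 2.2

By the Markov brothers' inequality, a polynomial of degree at most $T$ keeps half of its maximum modulus on $K$ throughout a subinterval of length $c/T^2$. So Assumption 2 gives $\Lambda\le T^C$ such that $\max_Kp^2\le\Lambda\int p^2d\nu$ for all such polynomials. Put $a^2=4\Lambda T^2\varepsilon_T$. Then $|p_T|\le a/2$ on $K$.

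Let $\boldsymbol C_0$ be the leading $T\times T$ block of $\boldsymbol C$, and let $\boldsymbol c=(c_{Tj})_{j<T}$. Put $\boldsymbol S=(\mathbf I+\lambda\boldsymbol C_0)^{-1}$, $\boldsymbol p=(p_k)_{k<T}$ and $\boldsymbol n=(N_{Tj})_{j<T}$. Then
$$\boldsymbol p=\boldsymbol S\mathbf 1,\qquad\boldsymbol n^T=-\lambda\boldsymbol c^T\boldsymbol S,\qquad p_T=1-\lambda\boldsymbol c^T\boldsymbol S\mathbf 1 .$$

For $|u|=a$ with $u\ne1$, define $\boldsymbol M=\boldsymbol C_0-\mathbf 1\boldsymbol c^T/(1-u)$. Since $\det\boldsymbol S=1$, the rank-one update formulas give
$$\det(\mathbf I+\lambda\boldsymbol M)=\frac{p_T(\lambda)-u}{1-u},\qquad(\mathbf I+\lambda\boldsymbol M)^{-1}-\mathbf I=(\boldsymbol S-\mathbf I)-\frac{\boldsymbol p\,\boldsymbol n^T}{p_T(\lambda)-u}.$$

By the first identity, the nonzero eigenvalues of $\boldsymbol M$ are $-1/z$, where $z$ runs over the roots of $p_T=u$. So the matrix in the second identity has the eigenvalues $\lambda/(z-\lambda)$.

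Conjugate that matrix by $\boldsymbol D=\operatorname{diag}(\sqrt{\varepsilon_k})_{k<T}$. Schur's inequality bounds the sum of the squared moduli of the eigenvalues by the squared Frobenius norm. Thus, for $\lambda\in K$,
$$\Big(\sum_z\frac{\lambda^2}{|z-\lambda|^2}\Big)^{1/2}\le\|\boldsymbol D^{-1}(\boldsymbol S-\mathbf I)\boldsymbol D\|_F+\frac2a\|\boldsymbol D^{-1}\boldsymbol p\|\,\|\boldsymbol D\boldsymbol n\| .$$

The Volterra equation (8) controls each quantity on the right:
$$\int\|\boldsymbol D^{-1}(\boldsymbol S-\mathbf I)\boldsymbol D\|_F^2\,d\mu\le sT,\qquad\max_K\|\boldsymbol D^{-1}\boldsymbol p\|^2\le\Lambda T,\qquad\int\|\boldsymbol D\boldsymbol n\|^2d\mu\le s\varepsilon_T .$$
By Minkowski's inequality,
$$\sum_z\int\frac{\lambda^2\,d\mu}{|z-\lambda|^2}\le\big(\sqrt{sT}+\sqrt{s/T}\big)^2\le s(T+3).$$
Averaging over the argument of $u$ completes the proof. ∎

#### 2.6.3. PROOF OF PROPOSITION 2.3

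*The metric.* The metric $\rho|dz|^2$ is positive and real-analytic on $X$. This includes the point $\infty$, as one sees in the coordinate $1/z$. Since $\rho$ is the squared norm of a holomorphic function with values in $L^2(\tilde\mu)$, its logarithm is subharmonic. The hypothesis on $\tilde\mu$ gives $\rho(z)\ge c\operatorname{dist}(z,K)^{-2}$ near $K$, so the metric is complete. Hence Lemma 5 applies.

The area measure is $\mathfrak m=\Delta U/4\pi$, where $U(z)=\int|z-\lambda|^{-2}d\tilde\mu$.

*Choice of the domain.* Let $\mathfrak g_\tau(z,w)$ be the Green function of $\Omega_\tau$, with singularity $-\log|z-w|^2$ in a local coordinate, extended by zero outside $\Omega_\tau$. Put $s(\tau)=\int\mathfrak g_\tau(z,\infty)\,d\mathfrak m$.

By Lemma 5, Carathéodory's kernel theorem and dominated convergence, $s(\tau)$ is continuous. It vanishes for small $\tau$. It tends to infinity with $\tau$, because the Green function of $X$ is at least $c\operatorname{dist}(z,K)$ near $K$, and $\operatorname{dist}(z,K)^{-1}$ is not area-integrable there.

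Choose $\tau$ with $s(\tau)=\tilde s$, and drop the subscript. Let $F:\mathbb D\to\Omega$ be the conformal map with $F(0)=\infty$ and $F(r)=z_0$, where $r\in(0,1)$. The definition of $\Omega$ is invariant under conjugation, so $F$ is a design. We have $\mathfrak g(z_0,\infty)=\log r^{-2}$. Since $U(\infty)=0$, Green's formula gives
$$\int\|(F-\lambda)^{-1}\|_{H^2}^2\,d\tilde\mu=\frac1{2\pi}\int_0^{2\pi}U(F(e^{i\theta}))\,d\theta=\int\mathfrak g(z,\infty)\,d\mathfrak m=\tilde s .$$

*Comparison.* The claim is trivial for constant $p$. Otherwise, put $h=M^{-1}\log^+(|p|^2/a^2)$, which vanishes near $K$. By Jensen's formula, $M\Delta h/4\pi$ is the average over $\theta$ of the counting measure of the roots of $p=ae^{i\theta}$. Integration by parts therefore gives
$$\int h\,d\mathfrak m=\frac{E(p,a;\tilde\mu)}{M}\le\tilde s .$$

Since $\deg p\le M$, the function $u=h-\mathfrak g(\cdot,\infty)$ is subharmonic on $\Omega$, including at $\infty$. It is continuous near the boundary. Its Riesz decomposition is $u=H-\int\mathfrak g(\cdot,w)\,d\Sigma(w)$, with $H$ bounded and harmonic and $\Sigma\ge0$.

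On $\Omega$ we have
$$\tau\,\mathfrak g(z_0,w)-\int_\Omega\mathfrak g(z,w)\,d\mathfrak m(z)=W_\tau(w)\ge0,$$
because both sides have the same Laplacian and vanish on the boundary. The mean value property for $H$ then gives
$$\int_\Omega u\,d\mathfrak m-\tau u(z_0)=\int W_\tau\,d\Sigma\ge0.$$

Finally, $h\ge0$ implies $\int_\Omega u\,d\mathfrak m\le\tilde s-\tilde s=0$. So $u(z_0)\le0$, that is, $h(z_0)\le\log r^{-2}$. This gives $|p(z_0)|\le ar^{-M}$. ∎
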